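# On the Detectability of an Arbitrary Tensor in Gaussian Noise: A Rank-Free Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a deterministic tensor $\mathcal S$ of order $d\ge3$, observed in unknown orthonormal bases, can be detected in Gaussian noise. No assumption is made on its rank or on the correlations between its components. If all dimensions are of order $N$ and $\|\mathcal S\|_F^2=o(N^{3/2})$, the answer is given by an explicit norm $\Gamma$: no test beats random guessing when $\Gamma(\mathcal S)<1$, and both errors can be made to vanish when $\Gamma(\mathcal S)>1$. For $d=3$ the bound on $\|\mathcal S\|_F$ is necessary for undetectability, so this characterizes all undetectable signals away from the boundary $\Gamma=1$. In that case a single test attains the threshold without knowing $\mathcal S$, and we obtain the sharp minimax detection radius for every multilinear rank $r=o(\sqrt N)$.

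## 1. INTRODUCTION

The statistical study of tensor PCA began with the model of [1], in which one rank-one tensor is added to Gaussian noise. Second moment bounds [2, 3] showed that a spike of norm below a constant multiple of $\sqrt N$ cannot be detected. The exact constant was found in [4] for a Rademacher spike and in [5] for a spherical one, where the largest tensor eigenvalue attains it. Tests for a single spike are still being developed [6].

Less is known beyond rank one. For a fixed number of *independent*, hence nearly orthogonal, spikes, detection is impossible when each spike is below its own threshold, and possible when one is above it [7]. Chevreuil and Loubaton [8] considered a general deterministic signal of fixed rank, whose components may be correlated. They obtained a sufficient condition for undetectability by the second moment method, which is not sharp even at rank one. For Tucker models, estimation rates and the orders of the thresholds are studied in [9].

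A parallel line of work computes the limiting mutual information, first at rank one [10, 11] and then for any fixed rank and any interaction between the factors [12]. Slowly growing ranks have been treated for matrices [13]. These formulas have an error $o(N)$, so they do not by themselves decide whether a test can succeed. To our knowledge, the sharp detection threshold had not been established even for two correlated spikes.

**Contribution:** We solve the problem of [8], and we remove the rank assumption. With $\psi(q)=-q-\log(1-q)$, the threshold is $\Gamma(\mathcal S)=1$, where
$$
\Gamma(\mathcal S)^2=\sup_{0\preceq Q_\ell\prec I}\ \frac{\langle \mathcal S,(Q_1\otimes\cdots\otimes Q_d)\mathcal S\rangle}{\sum_\ell n_\ell\operatorname{Tr}\psi(Q_\ell)} .
$$
This holds for every signal with $\|\mathcal S\|_F^2=o(N^{3/2})$ (Theorem 3.6). At order three, that covers every signal that the energy of the observation fails to reveal (Corollary 3.8), and the threshold is attained adaptively (Theorem 3.7). In contrast with [5, 7], the best rank-one approximation does not govern the answer: a signal can be detectable although its spectral norm is a vanishing fraction of that of the noise.

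The main step is a variational formula for the Kullback–Leibler divergence that holds at every rank (Theorem 3.5). At fixed rank it is the analogue, for Haar factors, of the formula in [12], from which we also take the use of joint convexity. To dispense with the rank, we work with a Rényi divergence, whose Hessian dominates the whole variance of the overlaps. This handles the $o(\sqrt N)$ strong directions of the signal, and an entropy inequality handles the others.

## 2. Notation and Background

We fix $d\ge3$ and $c_0>0$. Throughout, $N=\sum_\ell n_\ell\to\infty$ and $n_\ell\ge c_0N$. The positive constants $C,c$ depend only on $d$ and $c_0$. We write $D$ for the Kullback–Leibler divergence and $\mathrm{TV}$ for the total variation distance.

### 2.1. TENSOR NOTATION AND MULTILINEAR FORMS

**Norms:** For $\mathcal S\in\mathbb R^{n_1\times\cdots\times n_d}$, $\mathcal S_{(\ell)}$ is the mode-$\ell$ unfolding. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ the spectral norm. A contraction is a matrix of spectral norm at most one.

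**Multilinear action:** For a tuple $A=(A_1,\dots,A_d)$ of $n_\ell\times n_\ell$ matrices, put
$$
A\cdot\mathcal S=(A_1\otimes\cdots\otimes A_d)\mathcal S,\qquad \xi_{\mathcal S}(A)=\langle\mathcal S,A\cdot\mathcal S\rangle,\qquad \|A\|_F^2=\sum_\ell\|A_\ell\|_F^2 .
$$
Operations on tuples act mode by mode. If $Q\succeq0$, then $\xi_{\mathcal S}(Q)=\|Q^{1/2}\cdot\mathcal S\|_F^2$, and this is nondecreasing in each $Q_\ell$. With $|A|=(A^\top A)^{1/2}$, the polar decomposition and Cauchy–Schwarz give
$$
\xi_{\mathcal S}(A)^2\le\xi_{\mathcal S}(|A|)\,\xi_{\mathcal S}(|A^\top|).\tag{1}
$$

**Haar matrices:** Let the $U_\ell$ be independent and Haar on $O(n_\ell)$, and let the $G_\ell$ be independent with i.i.d. $\mathcal N(0,1/n_\ell)$ entries. If $\phi$ is convex in each argument, the following classical comparison holds:
$$
\mathbb E\,\phi(U)\le\mathbb E\,\phi(\sqrt3\,G).\tag{2}
$$
Indeed, we may write $G_\ell=U_\ell|G_\ell|$ with independent factors, and $\mathbb E|G_\ell|=\gamma I$. The mean second and fourth powers of the singular values are $1$ and $2+1/n_\ell$, so $\gamma\ge3^{-1/2}$ by Hölder's inequality. Now apply Jensen's inequality in each mode, noting that $s\mapsto\mathbb E\phi(\dots,sG_\ell,\dots)$ is even and convex.

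**Gaussian chaos:** Let $b$ be a $d$-linear form. Let $\|b\|_F$ be the Euclidean norm of its coefficients and $\|b\|$ its supremum over unit vectors. Latała's theorem [14] implies that, for independent standard Gaussian arguments and $p\ge2$,
$$
(\mathbb E|b|^p)^{1/p}\le C\big(p^{(d-1)/2}\|b\|_F+p^{d/2}\|b\|\big).\tag{3}
$$

### 2.2. GAUSSIAN MIXTURE BACKGROUND

Let $\mu$ be a probability measure and $f$ a bounded measurable map into a Euclidean space. We call $K(x,x')=\langle f(x),f(x')\rangle$ a *bounded kernel*. Suppose that we observe $f(x)$, with $x\sim\mu$, in standard Gaussian noise. The likelihood ratio of the observation $Y$ against pure noise is
$$
Z=\int L_x\,\mu(dx),\qquad L_x=\exp\big(\langle f(x),Y\rangle-\tfrac12\|f(x)\|^2\big).
$$
Let $\mathbb E_0$ denote expectation for standard Gaussian $Y$. For $\theta\in[0,1]$ and $m=1+\theta$, set
$$
g_\theta(K)=\frac{2}{m\theta}\log\mathbb E_0Z^m\quad(\theta>0),\qquad g_0(K)=2\,\mathbb E_0[Z\log Z].
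$$
Jensen's inequality gives $0\le g_0\le m\,g_\theta$.

Under $\mathbb E_K$, the variable $Y$ has density $Z^m/\mathbb E_0Z^m$ with respect to the standard Gaussian law. Given $Y$, the *replicas* $x^1,x^2,\dots$ are i.i.d. with the posterior law $L_x\mu(dx)/Z$. We write $\langle\cdot\rangle_Y$ for expectation given $Y$, and $K_{ab}=K(x^a,x^b)$. Both $g_\theta(K)$ and the law of the replicas depend on $f$ only through $K$.

**Lemma 2.1.** *Let $K,K'$ be bounded kernels, $J=K'-K$ and $K^t=K+tJ$. For $t\in[0,1]$,*
$$
\frac{d}{dt}g_\theta(K^t)=\mathbb E_{K^t}J_{12},\qquad \frac{d^2}{dt^2}g_\theta(K^t)\ge\frac\theta2\operatorname{Var}_{K^t}(J_{12}).
$$

*Proof.* Use the features $(\sqrt{1-t}\,f,\sqrt t\,f')$. For a bounded function $\Phi$ of $p$ replicas and $0<t<1$, Gaussian integration by parts gives
$$
\frac d{dt}\mathbb E_0\big[Z^m\langle\Phi\rangle_Y\big]=\mathbb E_0\Big[Z^m\Big\langle\Phi\cdot\Big(\sum_{a<b\le p}J_{ab}+(m-p)\sum_{a\le p}J_{a,p+1}+\tfrac{(m-p)(m-p-1)}2J_{p+1,p+2}\Big)\Big\rangle_Y\Big].
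$$
The diagonal terms cancel against the normalization of $L_x$. Taking $p=0$ gives the first claim for $\theta>0$, and $\theta=0$ follows in the limit.

Next take $p=2$ and $\Phi=J_{12}$. Given $Y$, the Hoeffding decomposition of $J_{12}$ consists of a mean $u$, two first-order terms of variance $v$ each, and a second-order term of variance $w$. Thus
$$
\langle J_{12}^2\rangle_Y=u^2+2v+w,\qquad\langle J_{12}J_{13}\rangle_Y=u^2+v,\qquad\langle J_{12}J_{34}\rangle_Y=u^2 .
$$
The second derivative is therefore $\mathbb Ew+2\theta\,\mathbb Ev+\frac{m\theta}2\operatorname{Var}u$, while $\operatorname{Var}J_{12}=\mathbb Ew+2\mathbb Ev+\operatorname{Var}u$. All these expressions are continuous up to $t=0$ and $t=1$. ∎

In particular $g_\theta$ is convex, and
$$
g_\theta(K')\ge g_\theta(K)+\mathbb E_K[K'_{12}-K_{12}].\tag{4}
$$
We also use (4) when one feature map is merely square integrable: either that of $K'$, with $g_\theta(K')<\infty$, or that of $K$, with $\theta=0$. To justify this, set that map to zero where its norm exceeds a level, and let the level grow. The truncated likelihood ratio is at most $Z+1$. In the second case, the $\mathbb E_0$-integrand of $\mathbb E_KK_{12}$ is at most $\int\|f\|^2L_x\,d\mu$. So every term converges by dominated convergence.

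**Lemma 2.2.** *For a bounded kernel $K$ and a bounded function $\Phi$ of $p\ge2$ replicas,*
$$
\mathbb E_K\Phi\le\binom p2\mathbb E_KK_{12}+\log\int e^\Phi\,d\mu^{\otimes p}.
$$

*Proof.* Consider the reference law under which the $x^a$ are i.i.d. from $\mu$ and $Y\sim\mathcal N(\sum_af(x^a),I)$. With respect to it, the law of $(x^1,\dots,x^p,Y)$ under $\mathbb E_K$ has density
$$
Z^{m-p}\exp\Big(\sum_{a<b}K_{ab}\Big)\Big/\,\mathbb E_0Z^m .
$$
Since relative entropy is nonnegative, $m\,\mathbb E_K\log Z\ge\log\mathbb E_0Z^m\ge0$. As $m\le p$, the divergence from the reference law is at most $\binom p2\mathbb E_KK_{12}$. The Donsker–Varadhan inequality completes the proof. ∎

## 3. MODEL AND MAIN RESULTS

Let $\mathcal S=\mathcal S_N\ne0$ be deterministic, and let $\mathcal W$ have i.i.d. $\mathcal N(0,1)$ entries. We test
$$
\mathcal Y=\mathcal W\qquad\text{against}\qquad \mathcal Y=U\cdot\mathcal S+\mathcal W,\quad U\in\textstyle\prod_\ell O(n_\ell)\text{ unknown}.
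$$
Let $P_0$ be the null law and $P_{\mathcal S}$ the alternative law with $U$ Haar. Averaging a test over the group shows that $1-\mathrm{TV}(P_{\mathcal S},P_0)$ is the least possible sum of the type I error and the worst type II error over $U$.

This is the model of Section 2.2 with $\mu$ the Haar measure and kernel $\xi_{\mathcal S}(R^{12})$, where $R_\ell^{ab}=(U_\ell^a)^\top U_\ell^b$ are the *overlaps*.

### 3.1. THE ANALYTICAL APPROACH

We compare the model with one in which each factor is observed separately in Gaussian noise. Convexity then bounds the divergence from both sides. The two bounds agree once $\mathbb E\,\xi_{\mathcal S}(R^{12})$ is controlled by $\xi_{\mathcal S}(\mathbb E R^{12})$.

**Assumption 3.1.** The ratio $\eta=\|\mathcal S\|_F^2/N^{3/2}$ tends to zero.

**Definition 3.2.** A tuple $Q$ is *admissible* if $0\preceq Q_\ell\prec I$ for all $\ell$. Put $\Psi(Q)=\sum_\ell n_\ell\operatorname{Tr}\psi(Q_\ell)$. With suprema over admissible tuples, define
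$$
\Gamma(\mathcal S)^2=\sup_{Q\ne0}\frac{\xi_{\mathcal S}(Q)}{\Psi(Q)},\qquad F(\mathcal S)=\sup_Q\big[\xi_{\mathcal S}(Q)-\Psi(Q)\big].
$$

The function $\Gamma$ is a norm, and $F(\mathcal S)=0$ exactly when $\Gamma(\mathcal S)\le1$. We have $\psi(q)\ge q^2/2$, so $N\|Q\|_F^2\le C\Psi(Q)$. We also have $\psi(q)\le q^2$ on $[0,\frac12]$. Applying the definition of $\Gamma$ to $|A|/2$ and $|A^\top|/2$ in (1) gives
$$
|\xi_{\mathcal S}(A)|\le C\,\Gamma(\mathcal S)^2N\|A\|_F^2\quad\text{if all $A_\ell$ are contractions}.\tag{5}
$$
By homogeneity, for every $A$,
$$
|\xi_{\mathcal S}(A)|\le C\,\Gamma(\mathcal S)^2N\prod_\ell\|A_\ell\|_F .\tag{6}
$$

Suppose $0\preceq Q_\ell\preceq I$ has eigenvalues $q_{\ell1}\ge q_{\ell2}\ge\cdots$, and fix an ordered eigenbasis $O_\ell$. Let $Q_\ell^-$ have the same eigenvectors and the eigenvalues $(1-i/n_\ell)q_{\ell i}$. For $\alpha\in(0,\frac12)$,
$$
\xi_{\mathcal S}(Q^-)\ge(1-\alpha)^d\xi_{\mathcal S}(Q)-\alpha N\|Q\|_F^2-C\eta^2N/\alpha^2 .\tag{7}
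$$
To see this, note that the eigenvalues of index $i>\alpha n_\ell$ are at most $\|Q\|_F/\sqrt{\alpha n_\ell}$. Deleting them changes $\xi_{\mathcal S}(Q)$ by at most $C\eta N\|Q\|_F/\sqrt\alpha$, which we split by Young's inequality. The remaining eigenvalues shrink by a factor no smaller than $1-\alpha$.

**Lemma 3.3.** *(a) Let $\nu$ be a compactly supported law on tensors with mean $\bar{\mathcal S}$, and let $P_\nu=\int P_{\mathcal S}\,d\nu$. For every admissible $Q$,*
$$
2D(P_\nu\|P_0)\ge\xi_{\bar{\mathcal S}}(Q^-)-\Psi(Q).
$$
*(b) Let $\alpha\in(0,\frac12)$ and $\theta=\alpha^3/2$. Let $K$ be a bounded kernel for the Haar prior, and put $Q=\mathbb E_KR^{12}$. Then $0\preceq Q_\ell\preceq I$ and*
$$
g_\theta(K)\le\mathbb E_KK_{12}-(1-\alpha)\Psi\big((1-\alpha)Q^-\big).
$$

*Proof.* In (b), $Q_\ell=\mathbb E_K[M_\ell^\top M_\ell]$ with $M_\ell=\langle U_\ell\rangle_Y$ a contraction. This gives the first claim.

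In both parts, adjoin to the prior independent matrices $\Lambda_\ell$, each distributed as the Gram–Schmidt triangular factor of a matrix with i.i.d. $\mathcal N(0,1/n_\ell)$ entries. This does not change the given model, and $G_\ell=U_\ell O_\ell\Lambda_\ell$ is such a Gaussian matrix. The mean of $\Lambda_\ell$ is diagonal, with entries $\tau_{\ell i}=\mathbb E\chi_{n_\ell-i+1}/\sqrt{n_\ell}$. A $\chi$ variable has variance at most one, so $\tau_{\ell i}^2\ge1-i/n_\ell$.

Given $p_{\ell i}\in[0,1)$, let $h_{\ell i}=p_{\ell i}/(1-p_{\ell i})$. Let $K^\circ$ be the kernel with features $\sqrt{n_\ell h_{\ell i}}\,G_\ell e_i$. The corresponding observations $y_{\ell i}$ are independent $\mathcal N(0,(1+h_{\ell i})I)$ vectors. Gaussian integration gives
$$
g_0(K^\circ)=\sum_{\ell,i}n_\ell\big[h_{\ell i}-\log(1+h_{\ell i})\big]=\sum_{\ell,i}n_\ell\big[h_{\ell i}p_{\ell i}-\psi(p_{\ell i})\big]
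$$
and, if all $\theta h_{\ell i}\le\frac12$,
$$
m\,g_\theta(K^\circ)=g_0(K^\circ)+\theta^{-1}\sum_{\ell,i} n_\ell\,\psi(\theta h_{\ell i})\le g_0(K^\circ)+\theta\sum_{\ell,i}n_\ell h_{\ell i}^2 .
$$

(a) Include $\mathcal S\sim\nu$ in the prior, and let $K$ have features $U\cdot\mathcal S$. Take $\theta=0$ and $p_{\ell i}=q_{\ell i}$. Then $\mathbb E_{K^\circ}K^\circ_{12}=\sum n_\ell h_{\ell i}q_{\ell i}$, so (4), based at $K^\circ$, gives
$$
2D(P_\nu\|P_0)\ge\mathbb E_{K^\circ}K_{12}-\Psi(Q).
$$
Under $\mathbb E_{K^\circ}$, the $d$ modes and the two replicas of $\mathcal S$ are independent. Hence $\mathbb E_{K^\circ}K_{12}=\xi_{\bar{\mathcal S}}(\hat Q)$ with $\hat Q=\mathbb E_{K^\circ}R^{12}$.

Write $u_i=U_\ell O_\ell e_i$. Changing the signs of $G_\ell e_i$ and $y_{\ell i}$ preserves the joint law, changes the sign of $u_i$, and fixes the other $u_j$. So $\hat Q_\ell$ is diagonal in the basis $O_\ell$. By Cauchy–Schwarz, its entries satisfy
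$$
\mathbb E\|\langle u_i\rangle_Y\|^2\ge\frac{(\mathbb E\,u_i^\top y_{\ell i})^2}{\mathbb E\|y_{\ell i}\|^2}=\tau_{\ell i}^2q_{\ell i}.
$$
Thus $\hat Q\succeq Q^-$, which proves (a).

(b) Take $p_{\ell i}=(1-\alpha)(1-i/n_\ell)q_{\ell i}$. Then $h_{\ell i}\le p_{\ell i}/\alpha$, so $\theta h_{\ell i}\le\frac12$ and $\theta h_{\ell i}^2\le\alpha\psi(p_{\ell i})$. Under $\mathbb E_K$, the replicas of $\Lambda$ are independent of each other and of everything else. Therefore
$$
\mathbb E_KK^\circ_{12}=\sum n_\ell h_{\ell i}\tau_{\ell i}^2q_{\ell i}\ge\sum n_\ell h_{\ell i}p_{\ell i}\ge g_\theta(K^\circ)+(1-\alpha)\sum n_\ell\psi(p_{\ell i}).
$$
Now apply (4) with $K'=K^\circ$. ∎

The next lemma is where the rank is removed. Its first step obtains concentration from the second-order condition at a maximum, a device used in [15].

**Lemma 3.4.** *Suppose that Assumption 3.1 holds and $\Gamma(\mathcal S)=O(1)$. Fix $\alpha\in(0,\frac12)$ and $\theta=\alpha^3/2$. There is a bounded kernel $K$ with $2D(P_{\mathcal S}\|P_0)\le m\,g_\theta(K)$ such that $\kappa=\mathbb E_KK_{12}$ and $Q=\mathbb E_KR^{12}$ satisfy*
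$$
N\|Q\|_F^2\le C\kappa,\qquad(1-C\alpha)\kappa\le\xi_{\mathcal S}(Q)+o(N).
$$

*Proof.* **Step 1: choice of the kernel.** For a tuple $h\succeq0$, consider the bounded kernel
$$
K^h_{12}=\xi_{\mathcal S}(R^{12})+N\sum_\ell\langle h_\ell,R_\ell^{12}\rangle .
$$
By Lemma 2.1, $g_\theta(K^h)$ is Lipschitz in $h$. So $g_\theta(K^h)-\frac N{2\alpha}\|h\|_F^2$ has a maximizer $h$, and we take $K=K^h$. Comparison with $h=0$ gives $m\,g_\theta(K)\ge2D(P_{\mathcal S}\|P_0)$. From now on $\mathbb E=\mathbb E_K$.

The gradient of the objective at $h$ is $N(Q-h/\alpha)$. The direction $\alpha Q-h$ is feasible because $Q\succeq0$, so optimality forces $h=\alpha Q$. Thus the gradient vanishes, and
$$
\kappa=\mathbb E\,\xi_{\mathcal S}(R^{12})+\alpha N\|Q\|_F^2 .\tag{8}
$$
The second derivative of the objective is then nonpositive in every positive semidefinite direction. Use Lemma 2.1, and split a symmetric matrix into its positive and negative parts, to get
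$$
\operatorname{Var}\langle B,R_\ell^{12}\rangle\le\frac{4\|B\|_F^2}{\theta\alpha N}\qquad\text{for all symmetric }B.\tag{9}
$$

Put $k=1+\kappa/N$. By (8), it suffices to prove $N\|Q\|_F^2\le C\kappa$ and
$$
\mathbb E\,\xi_{\mathcal S}(R^{12})\le\xi_{\mathcal S}(Q)+o(Nk).\tag{10}
$$
We use $2d$ replicas throughout.

**Step 2: two consequences of the entropy bound.** Fix $\ell$ and $a\ne b$. Let $\tilde R$ be the conditional expectation of $R_\ell^{ab}$ given the factors of all $2d$ replicas in the modes other than $\ell$. Apply Lemma 2.2 to
$$
\Phi=\tfrac{n_\ell}3\langle\tilde R,R_\ell^{ab}\rangle-\tfrac{n_\ell}6\|\tilde R\|_F^2 .
$$
By (2), $\int e^\Phi d\mu^{\otimes2d}\le1$. Hence
$$
\|Q_\ell\|_F^2\le\mathbb E\|\tilde R\|_F^2\le C\kappa/N .\tag{11}
$$
This proves the first claim.

Set $\delta=\sqrt\eta$. Let $\mathcal T,\mathcal T'$ have Frobenius norms at most $\|\mathcal S\|_F$. Suppose that $\|\mathcal T_{(i)}\|^2\le\delta N$ and $\|\mathcal T'_{(j)}\|^2\le\delta N$ for some $i\ne j$. Let each $A_\ell$ be the mode-$\ell$ overlap of some pair of distinct replicas. We claim that
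$$
\mathbb E\langle\mathcal T,A\cdot\mathcal T'\rangle=o(Nk),\qquad\langle\mathcal T,Q\cdot\mathcal T'\rangle=o(Nk).\tag{12}
$$

Fix contractions in the modes other than $i,j$. The remaining bilinear form $b(A_i,A_j)$ satisfies $\|b\|_F\le\|\mathcal S\|_F^2$ and
$$
|b(A_i,A_j)|\le\|A_i^\top\mathcal T_{(i)}\|_F\,\|A_j\mathcal T'_{(j)}\|_F\le\delta N\|A_i\|_F\|A_j\|_F .
$$
With (11), this gives the second part of (12).

For the first part, let $\sigma_s$ be the singular values of $b$, and take $\lambda=\pm c_0/(6\delta)$. Under $\mu^{\otimes 2d}$ the $A_\ell$ are independent and Haar. By (2), the integral of $e^{\lambda b}$ over $A_i,A_j$ is at most
$$
\prod_s\Big(1-\frac{9\lambda^2\sigma_s^2}{n_in_j}\Big)^{-1/2}\le\exp\Big(\frac{\|\mathcal S\|_F^4}{4\delta^2N^2}\Big)=e^{\delta^2N/4}.
$$
Lemma 2.2 now gives $|\mathbb E\langle\mathcal T,A\cdot\mathcal T'\rangle|\le C\delta(\kappa+\delta^2N)$, as required.

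**Step 3: concentration in the strong directions.** Let $\Pi_\ell$ project onto the eigenvectors of $\mathcal S_{(\ell)}\mathcal S_{(\ell)}^\top$ with eigenvalue above $\delta N$. Its rank is at most $\|\mathcal S\|_F^2/(\delta N)=\delta\sqrt N$. Dropping the index $\ell$, define
$$
H^{ab}=\Pi R^{ab}\Pi,\qquad \hat H^{ab}=\tfrac12(H^{ab}+H^{ba}),\qquad\bar Q=\Pi Q\Pi,\qquad\Delta=H^{12}-H^{14}-H^{32}+H^{34}.
$$
Then
$$
\mathbb E\|\hat H^{12}-\bar Q\|_F^2=o(1),\qquad\mathbb E\|\Delta\|_F^2=o(1),\qquad\mathbb E\|H^{12}-\bar Q\|_F^2=o(k).\tag{13}
$$

For the first bound, sum (9) over an orthonormal basis of the symmetric matrices on the range of $\Pi$. There are at most $\delta^2N$ terms.

For the second, use an orthonormal basis $(v_i)$ of that range, and let $\Sigma_i$ be the posterior covariance of $Uv_i$. Then $\langle\Delta_{ij}^2\rangle_Y=4\operatorname{Tr}\Sigma_i\Sigma_j$. It follows that
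$$
\mathbb E\Delta_{ij}^2\le\tfrac12\big(\mathbb E\Delta_{ii}^2+\mathbb E\Delta_{jj}^2\big)=O(1/N),
$$
where the last step uses (9). Again there are at most $\delta^2N$ terms.

For the third, write $U^a\Pi=V+X^a$ with $V=\langle U\Pi\rangle_Y$, and let $\Sigma=\sum_i\Sigma_i$. Expand $H^{12}=(V+X^1)^\top(V+X^2)$. The first bound and Jensen's inequality give $\mathbb E\|V^\top V-\bar Q\|_F^2=o(1)$. Next,
$$
\mathbb E\|(X^1)^\top X^2\|_F^2=\mathbb E\|\Sigma\|_F^2=\tfrac14\mathbb E\|\Delta\|_F^2=o(1).
$$
Finally, by (11), each cross term has mean square
$$
\mathbb E\operatorname{Tr}(\Sigma VV^\top)\le\mathbb E\big[\|\Sigma\|_F\|V^\top V\|_F\big]=o(\sqrt k).
$$

**Step 4: one small factor suffices.** Fix $\ell\ne j$, and consider a tuple $A$ of the following form.

- $A_\ell$ is an overlap $R_\ell^{ab}$, multiplied on both sides by deterministic orthogonal projections.
- $A_j$ is $\Delta_j$ or $\hat H_j^{ab}-\bar Q_j$.
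- Every other $A_i$ is $H_i^{ab}$, $\hat H_i^{ab}$ or $\bar Q_i$.

The pair $a\ne b$ may depend on the mode. We claim that
$$
\mathbb E\,\xi_{\mathcal S}(A)=o(Nk).\tag{14}
$$

Replace $A_\ell$ by its conditional expectation $\tilde A$ given the other modes. This leaves the mean unchanged. The matrix $\tilde A$ is a contraction, and $\mathbb E\|\tilde A\|_F^2\le Ck$ by (11). Put
$$
s=\min\{\|A_j\|_F,4\},\qquad w=1+\sum_{i\ne\ell}\|A_i\|_F .
$$
When $s>0$, divide $A_j$ by $s$ and multiply $\tilde A$ by $w/(w+\|\tilde A\|_F)$. All $d$ matrices are then contractions of Frobenius norm at most $w$. By (5), the integrand is bounded in absolute value by
$$
O(N)\,s\,w\,(w+\|\tilde A\|_F),
$$
and this also holds when $s=0$. By (11) and (13), $\mathbb Es^2=o(1)$ and $w\le C\sqrt k+\zeta$ with $\mathbb E\zeta^2=o(k)$. Since $s\le4$, we get $\mathbb E(sw)^2=o(k)$. Cauchy–Schwarz proves (14).

**Step 5: proof of (10).** Write $\mathcal S=\sum_{E\subseteq\{1,\dots,d\}}\mathcal S_E$, where $\mathcal S_E$ is obtained by applying $I-\Pi_\ell$ in the modes $\ell\in E$ and $\Pi_\ell$ in the others. For $\ell\in E$ we have $\|(\mathcal S_E)_{(\ell)}\|^2\le\delta N$. Let $\mathcal S'=\sum_{|E|\le1}\mathcal S_E$ and $M=\langle U\rangle_Y$. For random tensors put $\|\cdot\|_2^2=\mathbb E\|\cdot\|_F^2$, so that
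$$
\mathbb E\,\xi_{\mathcal T}(R^{12})=\|\langle U\cdot\mathcal T\rangle_Y\|_2^2 .
$$

If $|E|\ge2$, then (12) shows that $\|\langle U\cdot\mathcal S_E\rangle_Y\|_2^2$ and $\xi_{\mathcal S_E}(Q)$ are both $o(Nk)$.

If $E\subseteq\{\ell\}$, pass from $\langle U\cdot\mathcal S_E\rangle_Y$ to $M\cdot\mathcal S_E$ by replacing $U_j$ with $M_j$, for one $j\ne\ell$ at a time. Each increment equals $\langle B\cdot\mathcal S_E\rangle_Y$ for the following tuple $B$. In mode $j$ it is $U_j^1-U_j^3$. The modes not yet replaced, including $\ell$, use replica 1. Each mode already replaced uses a fresh replica of its own.

The squared norm of this increment is $\mathbb E\,\xi_{\mathcal S_E}(B^\top B')$, where $B'$ is the same tuple built from disjoint replicas. This has the form treated in (14). Consequently,
$$
\|\langle U\cdot\mathcal S\rangle_Y-M\cdot\mathcal S'\|_2=o(\sqrt{Nk}).\tag{15}
$$

Now take $A_i=R_i^{2i-1,2i}$. Then
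$$
\|M\cdot\mathcal S'\|_2^2=\sum_{|E|,|E'|\le1}\mathbb E\langle\mathcal S_E,A\cdot\mathcal S_{E'}\rangle .
$$
We show that each term equals $\langle\mathcal S_E,Q\cdot\mathcal S_{E'}\rangle+o(Nk)$. If $E$ and $E'$ are distinct singletons, this follows from (12).

Otherwise $E\cup E'\subseteq\{\ell\}$ for some $\ell$, and each $A_i$ with $i\ne\ell$ enters only through $H_i^{2i-1,2i}$. Given $Y$, the $A_i$ are independent with symmetric means, so we may use $\hat H_i^{2i-1,2i}$ instead. By (14), these matrices can be replaced by $\bar Q_i$, one at a time, at a cost $o(Nk)$. Only $A_\ell$ is then random, and its mean is $Q_\ell$.

Thus $\|M\cdot\mathcal S'\|_2^2=\xi_{\mathcal S'}(Q)+o(Nk)$. By (15) and the triangle inequality,
$$
\sqrt{\mathbb E\,\xi_{\mathcal S}(R^{12})}\le\sqrt{\xi_{\mathcal S}(Q)}+o(\sqrt{Nk}).
$$
The left side is at most $\sqrt{Nk}$ by (8), and (10) follows. ∎

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and fix $\varepsilon\in(0,1)$. Then*
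$$
2D(P_{\mathcal S}\|P_0)\ge F\big((1-\varepsilon)\mathcal S\big)-o(N).
$$
*If moreover $\Gamma(\mathcal S)=O(1)$, then*
$$
2D(P_{\mathcal S}\|P_0)\le F\big((1+\varepsilon)\mathcal S\big)+o(N).
$$

*Proof.* Take $\alpha$ small in terms of $\varepsilon$. Lemma 3.3(a) and (7) give, uniformly over admissible $Q$,
$$
2D(P_{\mathcal S}\|P_0)\ge(1-\alpha)^d\xi_{\mathcal S}(Q)-(1+C\alpha)\Psi(Q)-o(N).
$$
Taking the supremum and using $F\ge0$ proves the lower bound.

For the upper bound, take $K,\kappa,Q$ from Lemma 3.4 and put $\tilde Q=(1-\alpha)Q^-$. That lemma and (7) give $\kappa\le(1+C\alpha)\xi_{\mathcal S}(\tilde Q)+o(N)$. By Lemma 3.3(b),
$$
2D(P_{\mathcal S}\|P_0)\le m(1-\alpha)\Big[\frac{1+C\alpha}{1-\alpha}\,\xi_{\mathcal S}(\tilde Q)-\Psi(\tilde Q)\Big]+o(N).
$$
The bracket is at most $F((1+\varepsilon)\mathcal S)$, and $m(1-\alpha)\le1$. ∎

### 3.2. THE DETECTION THRESHOLD

We can now state the main result.

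**Theorem 3.6.** *Suppose that Assumption 3.1 holds.*

*(i) If $\limsup\Gamma(\mathcal S)<1$, then $\mathrm{TV}(P_{\mathcal S},P_0)\to0$.*

*(ii) If $\liminf\Gamma(\mathcal S)>1$, then $\mathrm{TV}(P_{\mathcal S},P_0)\to1$.*

*Proof of (i).* We first show that the posterior overlap is small. We then compute the second moment restricted to small overlaps, a quantity studied in [16].

Take $\theta=0$, let $K$ be the kernel of the model, and write $\xi=K_{12}$. Under $\mathbb E=\mathbb E_K$, the pair $(U^1,Y)$ is distributed as the true rotation and the observation. In particular $\mathbb E[1/Z]=1$.

Fix $t>1$ with $t\limsup\Gamma(\mathcal S)^2<1$. Theorem 3.5, applied to $\sqrt t\,\mathcal S$, gives $g_0(tK)=o(N)$. By (4), $\mathbb E\xi\le g_0(tK)/(t-1)=o(N)$.

For $B\subseteq\mathbb R$, let $Z_B=\int\mathbf 1\{K(U^1,x)\in B\}L_x\,\mu(dx)$. Write $\mathbb E_{\rm H}$ for expectation over independent Haar replicas. Then
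$$
\mathbb P(\xi\in B)=\mathbb E[Z_B/Z],\qquad\mathbb EZ_B=\mathbb E_{\rm H}\big[e^\xi\mathbf 1\{\xi\in B\}\big].
$$
For $v>0$, it follows that
$$
\mathbb P(\xi<-v)\le\mathbb P(Z<e^{-v/2})+e^{v/2}e^{-v}\le2e^{-v/2}.
$$
Hence $\mathbb E\xi_+\le\mathbb E\xi+4=o(N)$. So there is a sequence $1\le v_N=o(N)$ with $\mathbb P(\xi>v_N)\to0$. Put $Z'=Z_{(-\infty,v_N]}$. Then $Z'\le Z$, and $Z'/Z\to1$ in probability.

The $d$-linear form $\xi_{\mathcal S}$ has coefficient norm $\|\mathcal S\|_F^2$. By (6), its supremum over matrices of unit Frobenius norm is at most $CN$. So (2) and (3) give, for $2\le p\le N$,
$$
(\mathbb E_{\rm H}|\xi|^p)^{1/p}\le CN^{-d/2}\big(p^{(d-1)/2}\eta N^{3/2}+p^{d/2}N\big)\le Cp\big(\eta+\sqrt{p/N}\big).
$$
Taking $p=2$ shows that $\xi\to0$ in probability under $\mathbb P_{\rm H}$. Taking $p=2v$ shows that $\mathbb P_{\rm H}(\xi>v)\le e^{-2v}$ for all $1\le v\le v_N$, once $N$ is large. Thus $e^\xi\mathbf 1\{\xi\le v_N\}$ is uniformly integrable, and $\mathbb EZ'\to1$.

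Finally,
$$
\mathbb E\big(\sqrt{Z'}-1/\sqrt Z\big)^2=\mathbb EZ'+1-2\,\mathbb E\sqrt{Z'/Z}\to0 .
$$
Together with $Z'/Z\to1$, this forces $Z\to1$ in probability. Therefore $\mathrm{TV}(P_{\mathcal S},P_0)=\mathbb E(1-1/Z)_+\to0$.

*Proof of (ii).* Suppose $\Gamma=\Gamma(\mathcal S)\ge1+\varepsilon$ with $0<\varepsilon\le1$. Choose an admissible $Q\ne0$ with $\xi_{\mathcal S}(Q)\ge\Gamma^2\Psi(Q)/(1+\varepsilon)$. By (6), $\xi_{\mathcal S}(Q)\le C\Gamma^2N(\Psi(Q)/N)^{d/2}$. Since $d\ge3$, we obtain
$$
\Psi(Q)\ge c_1N,\qquad\xi_{\mathcal S}(Q)\ge(1+\varepsilon)\Psi(Q),\tag{16}
$$
where $c_1>0$ depends only on $d$ and $c_0$.

The lower bound of Theorem 3.5, used with $\varepsilon/8$, now shows that $\liminf D(P_{\mathcal S}\|P_0)/N>0$. The function $\log Z$ is rotation invariant and $\|\mathcal S\|_F$-Lipschitz. Under $P_{\mathcal S}$ it therefore has mean $D(P_{\mathcal S}\|P_0)$ and variance at most $\|\mathcal S\|_F^2=o(N^2)$. Reject when $\log Z\ge\frac12D(P_{\mathcal S}\|P_0)$. The type I error vanishes by Markov's inequality, and the type II error by Chebyshev's. ∎

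### 3.3. PARTICULAR CASE OF ORDER-3 TENSORS

The test just used depends on the orbit of $\mathcal S$. At order three this knowledge is unnecessary.

**Theorem 3.7.** *Let $d=3$ and $\varepsilon\in(0,1)$. There are $\eta_0>0$ and a test, depending only on $\varepsilon$, $c_0$ and the dimensions, with the following properties. Its type I error tends to zero. Its power against $\mathcal Y=\mathcal S+\mathcal W$ tends to one, uniformly over all $\mathcal S$ with*
$$
\Gamma(\mathcal S)\ge1+\varepsilon\quad\text{and}\quad\|\mathcal S\|_F^2\le\eta_0N^{3/2}.
$$

*Proof.* We build a test for a convex class of signals, and then cover the alternative, up to rotation, by few such classes. For admissible $Q$, write $t=t(Q)=\max\{\Psi(Q),c_1N\}$.

**One convex class.** Let $\mathcal C$ be a nonempty compact convex set on which
$$
\|\mathcal S\|_F^2\le N^{3/2},\qquad\xi_{\mathcal S}(Q^-)\ge(1+\varepsilon/4)t .\tag{17}
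$$
By Lemma 3.3(a), $D(P_\nu\|P_0)\ge\varepsilon t/8$ for every law $\nu$ on $\mathcal C$. Choose $\nu$ to minimize this divergence, which is possible by compactness and lower semicontinuity. Let $Z_\nu=dP_\nu/dP_0$.

As in [17], differentiating towards a point mass shows that $\log Z_\nu$ has mean at least $\varepsilon t/8$ under $P_{\mathcal S}$, for every $\mathcal S\in\mathcal C$. This function is rotation invariant and $N^{3/4}$-Lipschitz. The test $\log Z_\nu\ge\varepsilon t/16$ therefore has type I error at most $e^{-\varepsilon t/16}$. By Gaussian concentration, its type II error is at most $e^{-c\varepsilon^2\sqrt N}$ on every orbit that meets $\mathcal C$.

**Discretizing $Q$.** Take $\alpha$ small in terms of $\varepsilon$, and then $\eta_0\le1$ small in terms of both. Given $\mathcal S$ in the alternative, choose $Q$ as in (16). Rotate $\mathcal S$ so that each $Q_\ell$ is diagonal with nonincreasing entries.

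Set the entries below $N^{-2}$ to zero, and round the others down to powers of $1-\alpha$. The new value of $t$ is at most the old value of $\Psi$. The new value of $\xi_{\mathcal S}$ is at least $(1-\alpha)^3$ times the old one, minus $o(1)$. By (7), the rounded tuple satisfies $\xi_{\mathcal S}(Q^-)\ge(1+\varepsilon/2)t$ for large $N$. A rounded tuple is determined by $O(\log N)$ multiplicities, so there are $e^{O(\log^2N)}$ of them.

**Discretizing $\mathcal S$.** Write $\xi_{\mathcal S}(Q^-)=\sum w_{abc}S_{abc}^2$, where $w_{abc}=(Q_1^-)_{aa}(Q_2^-)_{bb}(Q_3^-)_{cc}$. Let $\Omega$ be the set of indices with $w_{abc}\ge\alpha t/(\eta_0N^{3/2})$. The other indices contribute at most $\alpha t$. Since $\sum w_{abc}^2\le C(t/N)^3$,
$$
|\Omega|\le C\eta_0^2\,t/\alpha^2 .
$$
For small $\eta_0$, the unit sphere of $\mathbb R^\Omega$ thus has an $\alpha$-net of size at most $e^{\varepsilon t/32}$. Some $v$ in this net satisfies
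$$
\sum_\Omega v_{abc}\sqrt{w_{abc}}\,S_{abc}\ge\sqrt{(1+\varepsilon/4)t}.
$$
This linear inequality and the constraint $\|\mathcal S\|_F^2\le N^{3/2}$ define a compact convex set that depends only on $(Q,v)$. By Cauchy–Schwarz, (17) holds on it.

Reject if the test of any nonempty set of this form rejects. The type I error is at most $e^{O(\log^2N)}e^{-\varepsilon c_1N/32}\to0$, and the power tends to one uniformly. ∎

At order three, Assumption 3.1 is itself necessary for undetectability.

**Corollary 3.8.** *Let $d=3$, and let $\mathcal S$ be any sequence of tensors for which $\Gamma(\mathcal S)$ stays bounded away from $1$. Then $\mathrm{TV}(P_{\mathcal S},P_0)\to0$ if and only if*
$$
\|\mathcal S\|_F^2=o(N^{3/2})\quad\text{and}\quad\limsup\Gamma(\mathcal S)<1 .
$$

*Proof.* The statistic $\|\mathcal Y\|_F^2$ is chi-squared with $n_1n_2n_3\le N^3$ degrees of freedom and noncentrality $\|\mathcal S\|_F^2$. Along any subsequence where $\eta$ is bounded below, the central limit theorem shows that the total variation is bounded below too. If $\eta\to0$, apply Theorem 3.6 along subsequences. ∎

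For an explicit consequence, define
$$
b_N^2=\inf_{q\in(0,1)^3}\frac{\sum_\ell n_\ell\psi(q_\ell)}{q_1q_2q_3}\asymp N .
$$
For equal dimensions, convexity of $s\mapsto\psi(e^s)$ gives $b_N^2=N\min_q\psi(q)/q^3$. Thus $b_N\approx1.2066\sqrt N$, with the same constant as in [5].

**Corollary 3.9.** *Let $d=3$, $1\le r=o(\sqrt N)$ and $\beta>0$. Test pure noise against the class of all signals of multilinear rank at most $(r,r,r)$ and Frobenius norm $\beta b_N\sqrt r$. The minimax sum of errors tends to $1$ if $\beta<1$, and to $0$ if $\beta>1$.*

*Proof.* Take $Q_\ell$ to be $q_\ell$ times the projection onto the column space of $\mathcal S_{(\ell)}$, and optimize over $q$. This gives
$$
\Gamma(\mathcal S)\ge\frac{\|\mathcal S\|_F}{b_N\sqrt r}.\tag{18}
$$
Theorem 3.7 then settles the case $\beta>1$.

For $\beta<1$, take $\mathcal S=\beta b_N\sum_{i\le r}e_i\otimes e_i\otimes e_i$. If $B\succeq0$ and $p\ge2$, then $\sum_j|B_{ij}|^p\le((B^2)_{ii})^{p/2}\le(B^p)_{ii}$. Since $\psi(q)=\sum_{p\ge2}q^p/p$, every admissible $Q$ satisfies
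$$
\xi_{\mathcal S}(Q)=\beta^2b_N^2\sum_{i,j\le r}\prod_\ell(Q_\ell)_{ij}\le\beta^2\sum_\ell n_\ell\sum_{i,j}\psi\big(|(Q_\ell)_{ij}|\big)\le\beta^2\Psi(Q).
$$
So $\Gamma(\mathcal S)\le\beta$, and Theorem 3.6(i) applies. ∎

**Comparison with the spectral norm:** By the last proof, a single spike becomes detectable at spectral norm $b_N$. Correlated components can be detected earlier.

The tensor $e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1$ has squared Frobenius norm $3$ and squared spectral norm $4/3$. It is a limit of $2\times2\times2$ tensors of rank two. By (18), some sums of two spikes are therefore detectable at spectral norm $0.95\,b_N$.

The gap can be unbounded. The $s\times s$ matrix multiplication tensor has spectral norm $1$, squared Frobenius norm $s^3$ and multilinear rank $(s^2,s^2,s^2)$. Scale it by $2b_N/\sqrt s$, with $s\to\infty$ and $s=o(N^{1/4})$. Then Assumption 3.1 holds and $\Gamma\ge2$ by (18). This signal is detectable, although its spectral norm is $o(\sqrt N)$.

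## 4. Conclusion and discussion

Below the energy level $N^{3/2}$, the undetectable tensors form asymptotically the unit ball of the norm $\Gamma$, whatever their rank and the correlations between their components. At order three this describes all undetectable signals away from the boundary, and one test attains the threshold for all of them.

Three questions remain. We do not treat the boundary case $\Gamma(\mathcal S)\to1$. For $d\ge4$, we treat neither adaptation nor the range between $N^{3/2}$ and the level $N^{d/2}$ at which the energy test succeeds. Finally, our tests are integrals over orthogonal groups, and we make no claim that they can be computed efficiently.
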